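\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\FF{{\mathbb F}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cN{{\mathcal N}}
\def\cO{{\mathcal O}}
\def\dd{\,\mathrm{d}}

\title{The M\'ezard-Parisi equation is not solvable by classical functions in pseudo-dimension $d>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Salez proved that the cavity equation of the random assignment problem has a unique solution $f$ in every pseudo-dimension $d>1$. We ask whether this can be improved to a formula, like the logistic one available for $d=1$. We prove that for non-integer $d>1$ the function $f$ satisfies no algebraic differential equation, and that for integer $d$ the least order of such an equation is exactly $2d-1$. Moreover, for no $d>1$ can $f$ be obtained from rational functions by finitely many algebraic equations, first-order algebraic differential equations, linear differential equations and substitutions into abelian functions.
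\end{abstract}

\section{Introduction}

Let $\{X_{i,j}\}_{1\leq i,j\leq n}$ be \textsc{iid} non-negative costs with $\PP(X_{i,j}\leq x)\sim x^d$ as $x\to0^+$. The exponent $d$ is called the \emph{pseudo-dimension}. Let $M_n$ be the least value of $\sum_i X_{i,\sigma(i)}$ over all permutations $\sigma$. M\'ezard and Parisi \cite{MePa85} predicted that
\begin{equation}
\label{prediction}
\frac{M_n}{n^{1-1/d}}\ \xrightarrow[n\to\infty]{\PP}\ -d\int_\R f(x)\ln f(x)\dd x,
\end{equation}
where $f\colon\R\to[0,1]$ is determined by the \emph{cavity equation}
\begin{equation}
\label{rde}
f(x)=\exp\left(-d\int_{-x}^{+\infty}(x+y)^{d-1}f(y)\dd y\right).
\end{equation}
For $d=1$ the solution is $f(x)=1/(1+e^x)$, and Aldous \cite{Al01} used it to prove (\ref{prediction}), with limit $\pi^2/6$. For $d>1$, W\"astlund \cite{Wa12} proved that the limit exists. Salez \cite{Sa14} then showed that (\ref{rde}) has exactly one solution and that this solution gives the limit.

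Salez obtains $f$ by compactness, and no formula for it is known. W\"astlund remarks that he could not find explicit solutions when $d\neq1$ \cite[Section 2.1 of the preprint]{Wa12}, and the published values of the limit come from numerical integration \cite{MePa85,HoBoMa98,Wa12}. We prove here that the existence and uniqueness theorem cannot be improved to an explicit solution, in two precise senses.

The \emph{order} of an analytic function $u$ is the least $N$ such that
\[
Q\big(x,u(x),u'(x),\ldots,u^{(N)}(x)\big)=0
\]
for some non-zero complex polynomial $Q$. It is infinite if there is no such equation. Equivalently, it is the transcendence degree of $\C(x,u,u',\ldots)$ over $\C(x)$. The logistic function has order $1$.

A function of large order may still have a simple formula, so we need a second notion. Let $L\subset L^+$ be differential fields of meromorphic functions on a connected open subset of $\C$. We call $L\subset L^+$ a \emph{step} if $L^+$ is generated over $L$, as a differential field, by one of the following:
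\begin{enumerate}
\item[(a)] a solution of $Q(u,u')=0$, where $Q$ is a non-zero polynomial over $L$;
\item[(b)] a solution of a linear differential equation, of any order, with coefficients in $L$;
\item[(c)] the functions $\varphi(a_1,\ldots,a_n)$, where $a_1,\ldots,a_n\in L$ are fixed and $\varphi$ ranges over the meromorphic functions on a fixed abelian variety $\C^n/\Lambda$ for which the composition is defined.
\end{enumerate}
A function is \emph{solvable} if it agrees on some interval with an element of a field reached from $\C(x)$ in finitely many steps. Up to terminology, failure to be solvable is irreducibility in the sense of Painlev\'e, Nishioka and Umemura \cite{Ni88,Um90}. Solvable functions include everything built from elementary, Bessel, hypergeometric and elliptic functions by algebraic operations, composition and indefinite integration.

\begin{theorem}
\label{th:main}
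Let $d>1$, and let $f$ be the solution of (\ref{rde}).
\begin{enumerate}
\item[(i)] If $d$ is not an integer, then $f$ has infinite order.
\item[(ii)] If $d$ is an integer, then $f$ has order exactly $2d-1$.
\item[(iii)] In both cases, $f$ is not solvable.
\end{enumerate}
\end{theorem}

Thus $d=1$ is the only solvable case among all $d\geq1$. We also show that $f$ is analytic on $\R$, so nothing is gained by restricting it to an interval. We know of no earlier lower bound of this kind for any $d>1$.

\paragraph{Remark 1.}
When $d=1$, the cavity equation is integrated by means of a conserved quantity, a device that Parisi and W\"astlund \cite{PaWa18} also apply to the travelling salesman problem. For every integer $d$, equation (\ref{rde}) gives a differential system of dimension $2d$ with a conserved quantity, see (\ref{ode})--(\ref{energy}). Part (ii) says that the trajectory defined by $f$ obeys no further algebraic relation. For $d=2$ the system is of Toda type with indefinite kinetic energy. The integrability of such systems has been examined through their Kovalevskaya exponents \cite{AdMo82,Pa95}. That test concerns the general solution and does not decide whether a given solution is explicit. Indeed, for $d=2$ the elementary functions $f=g=\frac12\cosh^{-2}(x/\sqrt2)$ satisfy (\ref{ode})--(\ref{energy}), although they do not solve (\ref{rde}).

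\paragraph{Remark 2.}
The theorem says nothing about the arithmetic nature of the constant in (\ref{prediction}), nor about representations of $f$ by infinite series or definite integrals. We also leave open the range $0<d<1$, where convergence of $M_n/n^{1-1/d}$ is due to Larsson \cite{La14}.

\paragraph{}
Section 2 expands $f$ at infinity in powers of a small exponential, and shows that every differential equation for $f$ is inherited by this expansion. Section 3 deduces (i) by keeping only the leading term of each coefficient, a rescaling borrowed from the transasymptotic matching of Costin and Costin \cite{CoCo01}. Section 4 deduces (ii) from an algebraic degeneration of the same expansion. Section 5 proves (iii) by combining (ii) with a computation of Kovalevskaya exponents. The use of valuations and projective models there follows ideas of Nishioka \cite{Ni88} and Buium \cite{Bu86}.

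\section{Expansion of the solution at infinity $(d>1)$}

Fix $d>1$. By \cite[Theorem 1 and Section 4]{Sa14}, the solution $f$ of (\ref{rde}) is continuous, non-increasing and $(0,1)$-valued, and
\begin{equation}
\label{tails}
\max\big(f(x),1-f(-x)\big)\leq\exp(-x^d/e)\qquad(x\geq0).
\end{equation}
Throughout the paper we write
\[
g(x)=f(-x),\quad G=-\ln f,\quad H=-\ln g,\quad (Ju)(x)=d\int_0^\infty s^{d-1}u(x+s)\dd s,
\]
so that (\ref{rde}) reads $H=Jf$. The letter $C$ denotes constants that may change from line to line.

\begin{lemma}
\label{lm:smooth}
The function $f$ is smooth, and $f^{(j)}(x)=O(e^{-c|x|^d})$ as $|x|\to\infty$, for all $j\geq1$ and $0<c<1/e$.
\end{lemma}
\begin{proof}
Suppose that $f$ is of class $C^k$, and that $f,\ldots,f^{(k)}$ are bounded on $\R$ and are $O(e^{-cx^d})$ at $+\infty$ for every $c<1/e$. This holds for $k=0$. Then $H$ is of class $C^{k+1}$, with
\[
H^{(j+1)}(x)=-d(d-1)\int_0^\infty s^{d-2}f^{(j)}(x+s)\dd s\qquad(0\leq j\leq k).
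\]
These derivatives grow at most polynomially at $-\infty$. They are $O(e^{-cx^d})$ at $+\infty$, because $(x+s)^d\geq x^d+s^d$. Since $f(x)=e^{-H(-x)}$, the ratio $f^{(k+1)}(x)/f(x)$ is a polynomial without constant term in $H'(-x),\ldots,H^{(k+1)}(-x)$. The bound on $f^{(k+1)}$ follows at both ends.
\end{proof}

Let $Z$ be a random variable with $\PP(Z>x)=f(x)$. Our main tool is the function
\[
A(z)=\EE\big[(z+Z)^d\big]\qquad(\operatorname{Im}z\geq0),
\]
where arguments are taken in $[0,\pi]$. It is holomorphic in the open half-plane. Its derivatives extend continuously to the real axis, since they can be moved onto the density of $Z$, which is a Schwartz function. Doing so in $A'(z)=d\,\EE[(z+Z)^{d-1}]$ and using dominated convergence, we get
\begin{equation}
\label{asA}
A(z)\sim z^d,\qquad A'(z)\sim d\,z^{d-1},\qquad A^{(j)}(z)=O(|z|^{d-1})\quad(j\geq2)
\end{equation}
as $|z|\to\infty$ in the closed half-plane.

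For real $x$ we have $G(x)=\EE[(x+Z)_+^d]$. Hence $A=G+\omega K$ on $\R$, where
\[
\omega=e^{i\pi d},\qquad K(x)=\EE\big[(-x-Z)_+^d\big].
\]
We thus obtain a system in which the reflection $x\mapsto-x$ no longer appears:
\begin{equation}
\label{system}
f=e^{-A+\omega K},\qquad H=Jf,\qquad g=e^{-H},\qquad K=J(1-g).
\end{equation}

\begin{lemma}
The function $f$ is analytic on $\R$.
\end{lemma}
\begin{proof}
Fix $x_0\in\R$. For continuous $u\colon[x_0,\infty)\to\C$, set $\|u\|=\sup_x e^{\mu(x-x_0)}|u(x)|$, where $\mu>0$. Then $\|Ju\|\leq\Gamma(d+1)\mu^{-d}\|u\|$. For $|\zeta|\leq1$ with $\operatorname{Im}\zeta\geq0$, and for $k$ in the ball $\|k-K\|\leq1$, define
\[
\Phi_\zeta(k)=J\big(e^{-A(\cdot+\zeta)+\omega k}\big),\qquad\Psi_\zeta(k)=J\big(1-e^{-\Phi_\zeta(k)}\big).
\]
By (\ref{asA}), both exponentials are bounded independently of $\mu,\zeta,k$. So $\Psi_\zeta$ is $C\mu^{-2d}$-Lipschitz on the ball, and we fix $\mu$ with $C\mu^{-2d}\leq1/2$. Moreover $\|\Psi_\zeta(K)-K\|\to0$ as $\zeta\to0$. On a small half-disc, the iterates $\Psi_\zeta^m(K)$ therefore converge uniformly to the unique fixed point $k_\zeta$ in the ball. Consequently $\zeta\mapsto\Phi_\zeta(k_\zeta)(x_0)$ is continuous on this half-disc and holomorphic inside it.

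For small real $\zeta$, the function $K(\cdot+\zeta)$ lies in the ball and is a fixed point. Thus $\Phi_\zeta(k_\zeta)(x_0)=H(x_0+\zeta)$, which is real. By Schwarz reflection, $H$ is analytic at $x_0$.
\end{proof}

We will repeatedly use the following uniqueness principle.
\begin{quote}
(U) Let $u$ be holomorphic in the upper (or lower) half-plane, and continuous and polynomially bounded on its closure. If $u(x)=O(e^{-cx})$ as $x\to+\infty$ for some $c>0$, then $u=0$.
\end{quote}
Indeed, division by a power of $z\pm i$ makes $u$ bounded, and a non-zero bounded function of this kind satisfies $\int_\R(1+x^2)^{-1}\ln|u(x)|\dd x>-\infty$, see \cite[Chapter III]{Ko88}.

Let $\Sigma=\{re^{i\theta}\colon r\geq0,\ 0\leq\theta\leq\pi/d\}$. Since $d>1$, this sector is convex and lies in the domain of $A$. For integers $n\geq0$ we introduce two classes.
\begin{itemize}
\item $\cB_n$ consists of the functions $u$ holomorphic inside $\Sigma$ such that each $u^{(j)}$, $j\geq0$, extends continuously to $\Sigma$, with $e^{nA}u^{(j)}$ polynomially bounded there.
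\item $\cN_n$ consists of the smooth functions $u$ on $[0,\infty)$ such that $u^{(j)}(x)=O(e^{-(n-\eta)x^d})$ for all $j\geq0$ and $\eta>0$.
\end{itemize}
Both classes are stable under differentiation, and indices add under multiplication. We have $A\in\cB_0$ and $e^{-A}\in\cB_1$. Restriction to $[0,\infty)$ maps $\cB_n$ into $\cN_n$, and $J\cN_n\subset\cN_n$ for $n\geq1$.

\begin{lemma}
\label{lm:sector}
We have $\cB_n\cap\cN_{n+1}=\{0\}$ for $n\geq0$, and $J\cB_n\subset\cB_n$ for $n\geq1$.
\end{lemma}
\begin{proof}
For the first claim, apply (U) to $\zeta\mapsto(e^{nA}u)(\zeta^{1/d})$.

For the second, note that $J$ commutes with differentiation. It is therefore enough to bound $e^{nA(z)}(Ju)(z)$ polynomially for $z$ in the interior of $\Sigma$. Consider the path $y(\xi)=(z^d+\xi)^{1/d}$, $\xi\geq0$. Its velocity $y^{1-d}/d$ lies in the convex cone $W=\{-\pi(1-1/d)\leq\arg\leq0\}$. So this path and the ray $z+[0,\infty)$ both lie in the convex set $\Sigma\cap(z+W)$, on which $(y-z)^{d-1}$ has a continuous branch. Both tend to infinity within the strip $0\leq\operatorname{Im}y\leq\operatorname{Im}z$, where $u$ decays rapidly. Cauchy's theorem gives
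\[
(Ju)(z)=\int_0^\infty(y(\xi)-z)^{d-1}\,u(y(\xi))\,y(\xi)^{1-d}\dd\xi.
\]
By (\ref{asA}), there is $R$ such that the derivative of $\xi\mapsto\operatorname{Re}A(y(\xi))$ is at least $1/2$ whenever $|y(\xi)|\geq R$. The remaining values of $\xi$ form an interval of length at most $2R^d$. On this interval, both $A(y(\xi))$ and the integral of $|y(\xi)|^{1-d}=|z^d+\xi|^{1/d-1}$ are bounded independently of $z$. In particular,
\[
\operatorname{Re}A(y(\xi))\geq\operatorname{Re}A(z)+\xi/2-C\qquad(\xi\geq0).
\]
Inserting $|u(y)|\leq C(1+|y|)^C|e^{-nA(y)}|$ in the integral gives the required bound.
\end{proof}

We now attach a formal variable $t$ to the factor $e^{-A}$ in (\ref{system}). Define power series $\hat f=\sum_nf_nt^n$, $\hat H=\sum_nH_nt^n$, and so on, by $K_0=0$ and
\begin{equation}
\label{formal}
\hat f=te^{-A+\omega\hat K},\quad\hat H=J\hat f,\quad\hat g=e^{-\hat H},\quad\hat K=J(1-\hat g),\quad\hat G=A-\omega\hat K.
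\end{equation}
Given $K_0,\ldots,K_{n-1}$, these equations determine $f_n,H_n,g_n,K_n,G_n$ in turn. By Lemma \ref{lm:sector}, all coefficients of $t^n$ belong to $\cB_n$. Series are differentiated coefficientwise with respect to $x$.

\begin{proposition}
\label{pr:transfer}
Every polynomial relation between $x$, the functions $f,g,G,H$ and their derivatives also holds for $\hat f,\hat g,\hat G,\hat H$.
\end{proposition}
\begin{proof}
For a function $u$ and a series $\hat u=\sum u_nt^n$ with $u_n\in\cB_n$, write $u\equiv_m\hat u$ if $u-\sum_{n<m}u_n\in\cN_m$. This relation is compatible with sums, products and derivatives. If $m\geq1$ and $u_0=0$, it is also compatible with $J$ and with the exponential. For the latter, note that $e^u-\sum_{k<m}u^k/k!\in\cN_m$ whenever $u\in\cN_1$.

All derivatives of $K$ are bounded on $[0,\infty)$, so $e^{\omega K}\equiv_0e^{\omega\hat K}$. If $e^{\omega K}\equiv_me^{\omega\hat K}$, then comparing (\ref{system}) with (\ref{formal}) shows that $\equiv_{m+1}$ holds for $f$, $H$, $g$, $K$ and $e^{\omega K}$ in turn. By induction, $\equiv_m$ holds for all $m$ for each of these functions, and hence also for $G$.

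Let $\hat q$ be the result of substituting the series into the given relation. Then $0\equiv_m\hat q$ for all $m$. A first non-zero coefficient $q_n$ would lie in $\cB_n\cap\cN_{n+1}$, which contradicts Lemma \ref{lm:sector}.
\end{proof}

\section{Differential transcendence $(d\notin\N)$}

In this section $d>1$ is not an integer. We show that a differential equation for $f$ would produce one for the function
\[
F(x)=d\int_0^\infty s^{d-1}\big(1-\exp(-e^{x-s})\big)\dd s=\Gamma(d+1)\sum_{n\geq1}c_ne^{nx},\qquad c_n=\frac{(-1)^{n-1}}{n!\,n^d}.
\]

\begin{lemma}
\label{lm:gumbel}
The function $F$ has infinite order.
\end{lemma}
\begin{proof}
Let $\gamma$ satisfy $\PP(\gamma\leq y)=\exp(-e^{-y})$, so that $F(x)=\EE[(x+\gamma)_+^d]$. Set $B(z)=\EE[(z+\gamma)^d]$ for $\operatorname{Im}z\geq0$. As with $A$, the function $B$ is holomorphic, and all its derivatives are continuous and polynomially bounded on the closed half-plane. On the real axis $B=F+\omega V$, where
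\[
V(x)=d\int_0^\infty s^{d-1}\exp(-e^{x+s})\dd s.
\]
Differentiating under the integral and substituting $s=\xi e^{-x}$ gives
\begin{equation}
\label{asV}
V^{(j)}(x)\sim\Gamma(d+1)\,(-e^x)^j\,e^{-dx}\exp(-e^x)\qquad(x\to+\infty).
\end{equation}

Write $Q[u]$ for $Q(x,u,\ldots,u^{(N)})$, and $Q_j$ for the partial derivative of $Q$ with respect to $u^{(j)}$. If $Q[F]=0$, then $Q[B]$ is $O(e^{-x})$ at $+\infty$, and so vanishes by (U). It is thus enough to show that $B$ has infinite order.

Suppose that $Q[B]=0$ with $Q\neq0$. Choose $N$ minimal, and then the degree of $Q$ in $u^{(N)}$ minimal, so that $Q_N[B]\neq0$. The function $B^*(z)=\overline{B(\bar z)}$ is holomorphic in the lower half-plane and equals $B+(\bar\omega-\omega)V$ on $\R$. Hence $Q[B^*]=0$, again by (U). Since $d$ is not an integer, $\bar\omega\neq\omega$, and Taylor's formula yields
\[
\sum_{j=0}^NQ_j[B]\,V^{(j)}=O\big(x^C|V^{(N)}|^2\big)\qquad(x\to+\infty).
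\]
Dividing by $V^{(N)}$ and using (\ref{asV}), we find $Q_N[B]=O(x^Ce^{-x})$. Now (U) forces $Q_N[B]=0$, a contradiction.
\end{proof}

For real $x>0$, set
\[
a=d\,x^{d-1},\qquad\varepsilon=\Gamma(d+1)\,a^{-d},\qquad w=\varepsilon\,e^{-A(x)}.
\]
Note that $\varepsilon\to0$ as $x\to+\infty$, because $d>1$.

\begin{lemma}
\label{lm:leading}
For all $n\geq1$ and $j\geq0$, we have $K_n^{(j)}(x)\sim c_n(-na)^j\varepsilon w^n$ as $x\to+\infty$.
\end{lemma}
\begin{proof}
For $u\in\cB_n$, $c\in\C$ and an integer $k$, write $u\approx c\cdot\varepsilon^kw^n$ if
\[
u^{(j)}(x)=(c+o(1))(-na)^j\varepsilon^kw^n\qquad\textrm{for every }j\geq0.
\]
This implies $u\approx0\cdot\varepsilon^{k-1}w^n$. By Leibniz's formula, such relations can be multiplied. They also imply
\begin{equation}
\label{laplace}
Ju\approx c\,n^{-d}\cdot\varepsilon^{k+1}w^n.
\end{equation}
To see this, write
\[
(Ju)^{(j)}(x)=d\,(na)^{-d}\int_0^\infty\xi^{d-1}u^{(j)}\Big(x+\frac{\xi}{na}\Big)\dd\xi.
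\]
By (\ref{asA}), the ratio of $u^{(j)}(x+\xi/(na))$ to $(-na)^j\varepsilon^kw^n$ tends to $ce^{-\xi}$, and is bounded by $C(1+\xi)^Ce^{-\xi/2}$ for large $x$. So (\ref{laplace}) follows by dominated convergence.

By (\ref{asA}), $f_1=e^{-A}\approx1\cdot\varepsilon^{-1}w$. Hence $H_1\approx1\cdot w$ and $K_1\approx1\cdot\varepsilon w$. Now let $n\geq2$, and assume that $K_m\approx c_m\cdot\varepsilon w^m$ for $1\leq m<n$. For $2\leq m\leq n$, the first equation in (\ref{formal}) gives $f_m\approx0\cdot\varepsilon^{-1}w^m$, whence $H_m\approx0\cdot w^m$. Only $H_1^n$ therefore contributes to the leading term of $g_n$, and
\[
-g_n\approx\frac{(-1)^{n-1}}{n!}\cdot w^n.
\]
By (\ref{laplace}), $K_n=J(-g_n)\approx c_n\cdot\varepsilon w^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Suppose that $f$ has finite order. Since $G'=-f'/f$, so does $G$. By Proposition \ref{pr:transfer}, $Q(x,\hat G,\ldots,\hat G^{(N)})=0$ for some $Q\neq0$. For each large real $x$, the polynomial
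\[
(y_0,\ldots,y_N)\ \longmapsto\ Q\Big(x,\big(A^{(j)}(x)-\omega\varepsilon(-a)^jy_j\big)_{0\leq j\leq N}\Big)
\]
is non-zero. Divide it by the largest modulus of its coefficients and call the result $P_x$. These polynomials have bounded degree, so they converge to some $P\neq0$ along a sequence $x\to+\infty$.

Substituting $t=T/w$ in the equation for $\hat G$ at the point $x$, we obtain $P_x(Y_{0,x},\ldots,Y_{N,x})=0$ in $\C[[T]]$, where
\[
Y_{j,x}=\sum_{n\geq1}\frac{K_n^{(j)}(x)}{(-a)^j\varepsilon w^n}\,T^n.
\]
By Lemma \ref{lm:leading}, $Y_{j,x}$ converges coefficientwise to $Y_j=\sum_nn^jc_nT^n$. Therefore $P(Y_0,\ldots,Y_N)=0$. The series $Y_j$ are entire, and $Y_j(e^x)=F^{(j)}(x)/\Gamma(d+1)$. This contradicts Lemma \ref{lm:gumbel}.
\end{proof}

\section{The exact order $(d\in\N)$}

From now on, $d\geq2$ is an integer. Differentiating $H=Jf$ and using $G(x)=H(-x)$, we get
\begin{equation}
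\label{ode}
f'=-G'f,\qquad g'=-H'g,\qquad G^{(d)}=d!\,g,\qquad H^{(d)}=(-1)^dd!\,f.
\end{equation}
In addition,
\begin{equation}
\label{energy}
f+g+\frac1{d!}\sum_{j=1}^{d-1}(-1)^{j-1}G^{(d-j)}H^{(j)}=1.
\end{equation}
Indeed, the derivative of the sum telescopes to $G^{(d)}H'+(-1)^dG'H^{(d)}$, which equals $-d!\,(f+g)'$ by (\ref{ode}). The left-hand side is thus constant, and its value is found by letting $x\to+\infty$. By (\ref{ode})--(\ref{energy}),
\begin{equation}
\label{field}
\C(x,f,f',\ldots)=\C\big(x,f,H',\ldots,H^{(d-1)},G',\ldots,G^{(d-1)}\big),
\end{equation}
so $f$ has order at most $2d-1$. We must show that the generators on the right are algebraically independent.

We use the Kolchin-Ostrowski theorem \cite{Ko68} in the following form. Let $\FF_0\subset\FF$ be differential fields of characteristic zero with the same constants. If elements of $\FF$ with derivatives in $\FF_0$ are algebraically dependent over $\FF_0$, then a non-trivial linear combination of them with constant coefficients lies in $\FF_0$. If $E\neq0$ is algebraic over $\FF_0$ and $E'/E\in\FF_0$, then $E^k\in\FF_0$ for some $k\geq1$.

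\begin{lemma}
\label{lm:ostrowski}
Let $\FF\supset\Omega(x)$ be a differential field of characteristic zero with field of constants $\Omega$ and $x'=1$. Let $p\in\Omega[x]$ be non-zero, of degree $m\geq0$. Suppose that $E\neq0$ and $y_0,\ldots,y_{m-1}$ are elements of $\FF$ with $E'=-pE$ and $y_j'=-x^jE$. Then $E,y_0,\ldots,y_{m-1}$ are algebraically independent over $\Omega(x)$.
\end{lemma}
\begin{proof}
The logarithmic derivative of a rational function vanishes at infinity. So no positive power of $E$ is rational, and $E$ is transcendental over $\Omega(x)$. If the $y_j$ were dependent over $\Omega(x,E)$, then $bE$ would have a primitive in $\Omega(x,E)$ for some non-zero $b\in\Omega[x]$ of degree less than $m$. Expand this primitive as a Laurent series in $E$. The coefficient $r\in\Omega(x)$ of $E$ satisfies $r'-pr=b$. Then $r$ has no finite pole, so it is a non-zero polynomial and $\deg b\geq m$, a contradiction.
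\end{proof}

Since $d$ is an integer, $A$ is a polynomial of degree $d$. Set
\[
E=e^{-A},\qquad y_j(x)=\int_x^{+\infty}y^jE(y)\dd y\qquad(0\leq j\leq d-2).
\]
Up to a constant factor, $J$ is now a $d$-fold integration. So all coefficients in (\ref{formal}) are obtained from $\C[x,E]$ by ring operations and integrations. We can therefore continue the list $y_0,\ldots,y_{d-2}$ to a sequence $(y_j)_{j\geq0}$ of entire functions such that $y_j'\in\C[x,E,y_0,\ldots,y_{j-1}]$, and such that the ring
\[
\cA=\C[x,E,y_0,y_1,\ldots]
\]
contains all these coefficients. The next lemma lets us set $E$ to zero while keeping arbitrary constants of integration.

\begin{lemma}
\label{lm:special}
For all $s_0,\ldots,s_{d-2}\in\C$, there is a homomorphism of $\C[x]$-algebras $\sigma\colon\cA\to\C[x]$ that commutes with differentiation and satisfies $\sigma(E)=0$ and $\sigma(y_j)=s_j$ for $0\leq j\leq d-2$.
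\end{lemma}
\begin{proof}
By Lemma \ref{lm:ostrowski}, the functions $x,E,y_0,\ldots,y_{d-2}$ are algebraically independent. Hence $\sigma$ is well defined on the ring they generate, and it commutes with differentiation there. We add the remaining $y_j$ one at a time. Suppose that the current ring $R$ is a polynomial ring in $x$, $E$ and some of the earlier $y_j$. Let $y$ be the next function, so that $y'\in R$. If $y$ is transcendental over $R$, we adjoin it as a new variable and let $\sigma(y)$ be any primitive of $\sigma(y')$. It remains to show that otherwise $y\in R$.

In that case $y$ lies in the fraction field of $R$, by the Kolchin-Ostrowski theorem. Write $y=p/q$ with $p,q\in R$ coprime. Since $q^2$ divides $p'q-pq'$, we have $q'=rq$ for some $r\in R$. View elements of $R$ as polynomials over $\C[x]$, and order the monomials in $E,y_0,y_1,\ldots$ lexicographically, with later variables dominating. Let $b(x)E^kY$ be the leading term of $q$, where $Y$ is a monomial in the $y_j$. Then
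\[
q'=(b'-kA'b)E^kY+\textrm{lower terms}.
\]
It follows that $r\in\C[x]$ and $b'-kA'b=rb$. So $b$ divides $b'$, which means that $b$ is constant and $r=-kA'$. Hence $q/E^k$ is constant.

If $k\geq1$, then $E$ does not divide $p$, but it divides $p'+kA'p=qy'$. The leading coefficient $b_1\in\C[x]$ of $p$ modulo $E$ is then a non-zero solution of $b_1'+kA'b_1=0$, which is impossible. Thus $k=0$ and $y\in R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
Suppose that a non-zero polynomial $Q$ vanishes on the generators in (\ref{field}). Since $f\neq0$, we may assume that $Q$ is not divisible by the variable corresponding to $f$. By Proposition \ref{pr:transfer}, the series (\ref{formal}) satisfy $Q=0$, as well as (\ref{ode}) and (\ref{energy}). Applying $\sigma$ to their coefficients, we get solutions $\tilde f,\tilde g,\tilde G,\tilde H\in\C[x][[t]]$ of the same equations, with
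\[
\tilde f=0,\qquad\tilde g=1+O(t).
\]
We regard them as elements of the differential field $\Omega((x))$, whose field of constants is $\Omega=\C((t))$.

Since $\tilde H^{(d)}=0$, the series $\tilde H'$ belongs to $\Omega[x]$ and has degree at most $d-2$. Moreover $\tilde H'=th+O(t^2)$, where $h=\sigma(H_1')$ and
\[
H_1'=-d(d-1)\sum_{j=0}^{d-2}\binom{d-2}{j}(-x)^{d-2-j}y_j.
\]
By the choice of $s_0,\ldots,s_{d-2}$, we can make $h$ any complex polynomial of degree exactly $d-2$. Then $\tilde H'$ has degree $d-2$ as well.

Consider the field $\Omega(x,\tilde G',\ldots,\tilde G^{(d-1)})$. It contains $\tilde g$, by (\ref{energy}). For $0\leq j\leq d-3$, it also contains a primitive of $x^j\tilde g=x^j\tilde G^{(d)}/d!$, by integration by parts. Lemma \ref{lm:ostrowski} with $p=\tilde H'$ shows that its transcendence degree over $\Omega(x)$ is at least $d-1$. Hence $\tilde G',\ldots,\tilde G^{(d-1)}$ are algebraically independent over $\Omega(x)$.

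Now set $f=0$ in $Q$, and view the result as a polynomial in the variables $G',\ldots,G^{(d-1)}$. It has a non-zero coefficient $q$, and by the independence just proved,
\[
q\big(x,\tilde H',\ldots,\tilde H^{(d-1)}\big)=0.
\]
Let $q_0$ be the homogeneous part of $q$ of lowest degree in its last $d-1$ variables. Extracting the corresponding power of $t$ gives $q_0(x,h,h',\ldots,h^{(d-2)})=0$. As $x$ and $h$ vary, the argument of $q_0$ runs over all points of $\C^d$ with non-zero last coordinate. Thus $q_0=0$, a contradiction.
\end{proof}

\section{Irreducibility $(d\in\N)$}

Each step raises the transcendence degree by a finite amount, so solvable functions have finite order. For non-integer $d$, part (iii) of Theorem \ref{th:main} thus follows from part (i). For integer $d\geq2$, we know that $f$ is transcendental over $\C(x)$, and it suffices to prove the following.

\begin{proposition}
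\label{pr:step}
Let $d\geq2$ be an integer, and let $L\subset L^+$ be a step with $\C(x)\subset L$. If $f$ is algebraic over $L^+$, then it is algebraic over $L$.
\end{proposition}

Assume for the rest of the section that $f$ is algebraic over $L^+$ but not over $L$. Then $M=L^+(f)$ is a differential field, finitely generated as a field over $L$, and it contains $g$, $G'$ and $H'$. We will expand $f$ at one of its poles and find that the expansion has no free parameter.

\begin{lemma}
\label{lm:valuation}
There is a discrete valuation $v$ on $M$, trivial on $L$, such that $v(f)<0$ and:
\begin{enumerate}
\item[1.] every derivation of $M$ mapping $L$ into $L$ extends continuously to the completion $M_v$;
\item[2.] the valuation ring $\cO$ of $M_v$ has a subring $S$ that maps onto the residue field and satisfies $s'\in\cO$ for all $s\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be a normal projective variety over $L$ with function field $M$. Being transcendental over $L$, the element $f$ has a pole along some prime divisor of $Y$. Let $v$ be the order of vanishing along this divisor. Its ring is a localization of a finitely generated $L$-algebra. So a derivation $D$ preserving $L$ satisfies $v(Du)\geq v(u)-C$ for all $u\in M$, which proves the first property.

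In case (a), $Y$ is a curve and the residue field is finite over $L$. By Hensel's lemma it lifts to a subfield $S$ of $\cO$ that is algebraic over $L$, and hence stable under differentiation.

In cases (b) and (c), $L^+$ is the function field of a projective variety $Y_0$ over $L$, covered by affine charts whose coordinate rings are stable under differentiation. In case (b), let $u$ be the adjoined solution of an equation of order $n$, and set $(u_0,\ldots,u_n)=(1,u,\ldots,u^{(n-1)})$. Each $u_j'$ is an $L$-linear combination of $u_0,\ldots,u_n$, so the rings $L[u_0/u_i,\ldots,u_n/u_i]$ with $u_i\neq0$ provide such charts. In case (c), let $Y_0$ be the Zariski closure over $L$ of the point of the abelian variety defined by $a=(a_1,\ldots,a_n)$. Its charts are generated by the $\varphi(a)$ with $\varphi$ regular on an affine open set. They are stable because $\varphi(a)'=\sum_ia_i'\,(\partial_i\varphi)(a)$ and the vector fields $\partial_i$ are regular.

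In these two cases, we choose for $Y$ the normalization of $Y_0$ in $M$. It is finite over the normalization of $Y_0$ in $L^+$, so the ring of the restriction of $v$ to $L^+$ is a local ring of the latter. Seidenberg's theorem \cite{Se66} states that a derivation of a noetherian domain containing $\mathbb Q$ preserves its integral closure. This local ring is therefore stable under differentiation, and so is its completion $\cO_0$. The residue field of $\cO$ is a finite separable extension of that of $\cO_0$. By Hensel's lemma, it is generated by the class of a root $\theta\in\cO$ of a monic polynomial $P\in\cO_0[X]$ such that $(\partial_XP)(\theta)$ is a unit. Differentiating $P(\theta)=0$ gives $\theta'\in\cO$, and we take $S=\cO_0[\theta]$.
\end{proof}

\begin{lemma}
\label{lm:time}
There is $\tau\in M_v$ with $\tau'=1$ and $v(\tau)>0$. If $v$ is rescaled so that $v(\tau)=1$, then for all rational $r$, all $u$ with $v(u)\geq r$ and all $j\geq1$,
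\begin{equation}
\label{euler}
v\Big(\tau^ju^{(j)}-r(r-1)\cdots(r-j+1)\,u\Big)>r.
\end{equation}
\end{lemma}
\begin{proof}
Let $\varpi$ be a uniformizer, with $v(\varpi)=1$. Every non-zero $u\in M_v$ can be written as $\sum_{i\geq v(u)}s_i\varpi^i$ with $s_i\in S$, and this sum may be differentiated termwise. If $v(\varpi')\geq1$, we get $v(u')\geq v(u)$ for all $u$. Then $H'=-g'/g$ lies in $\cO$, and so does $H^{(d)}=(-1)^dd!\,f$. This contradicts $v(f)<0$.

Hence $m=1-v(\varpi')$ is positive, and termwise differentiation gives
\begin{equation}
\label{lead}
v\Big(u'-v(u)\frac{\varpi'}{\varpi}\,u\Big)>v(u)-m.
\end{equation}
For non-zero $b\in\cO$, the element $u=b\varpi/((v(b)+m)\varpi')$ thus satisfies $v(u)=v(b)+m$ and $v(u'-b)>v(b)$. Starting from $b=1$ and correcting the error repeatedly, we obtain $\tau$ with $\tau'=1$ and $v(\tau)=m$. By (\ref{lead}) applied to $\tau$, the element $\tau\varpi'/\varpi-1/m$ has positive valuation. So (\ref{lead}) becomes the case $j=1$ of (\ref{euler}) after rescaling. The general case follows by induction.
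\end{proof}

From now on $v(\tau)=1$, so $v$ takes rational values on $M_v\setminus\{0\}$.

\begin{lemma}
\label{lm:rigid}
There is a Laurent series $\varphi\in\C((X))$ such that $f=\varphi(\tau)$.
\end{lemma}
\begin{proof}
Write $u\sim u_1$ if $v(u-u_1)>v(u_1)$. By (\ref{euler}), $G'\sim-v(f)/\tau$, so $g=G^{(d)}/d!$ has valuation $-d$. Hence $H'\sim d/\tau$, and (\ref{ode}) gives $f\sim-\tau^{-d}$. In turn $G'\sim d/\tau$ and $g\sim-(-\tau)^{-d}$. We may therefore write
\[
f=-\tau^{-d}e^p,\qquad g=-(-\tau)^{-d}e^q,\qquad G'=\frac d\tau-p',\qquad H'=\frac d\tau-q',
\]
where $p,q\in M_v$ have positive valuation. The system (\ref{ode}) becomes
\begin{equation}
\label{fuchs}
\tau^dp^{(d)}=(-1)^dd!\,(e^q-1),\qquad\tau^dq^{(d)}=(-1)^dd!\,(e^p-1).
\end{equation}

Consider any two distinct solutions of (\ref{fuchs}) with positive valuations. Let $(\Delta p,\Delta q)$ be their difference, and let $r=\min(v(\Delta p),v(\Delta q))>0$. By (\ref{euler}), modulo elements of valuation greater than $r$,
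\[
\binom rd\Delta p\equiv(-1)^d\Delta q,\qquad\binom rd\Delta q\equiv(-1)^d\Delta p.
\]
Thus $r(r-1)\cdots(r-d+1)=\pm d!$. A rational root of this monic equation is an integer, and the only positive integer root is $d$. We conclude that
\begin{equation}
\label{resonance}
r=d\qquad\textrm{and}\qquad\Delta q\equiv(-1)^d\Delta p.
\end{equation}

Comparing $(p,q)$ with the solution $(0,0)$, we see that $c=p/\tau^d$ lies in $\cO$ and that $v(q-(-1)^dc\tau^d)>d$. We now determine $c$ modulo the maximal ideal of $\cO$ from (\ref{energy}). For the solution $(0,0)$, the left-hand side of (\ref{energy}) is a rational multiple of $\tau^{-d}$ with zero derivative, so it vanishes. Terms of degree at least two in $p,q$ have positive valuation. As for the linear terms, $f+g$ contributes $-2c$. By (\ref{euler}), the $j$-th term of the sum, with its factor $1/d!$, contributes $-dc\,(\frac1j+\frac1{d-j})$. Altogether, $c$ is congruent to the constant
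\[
c^*=-\frac1{2d}\Big(1+\frac12+\cdots+\frac1d\Big)^{-1}.
\]

On the other hand, (\ref{fuchs}) has a solution $p^*=\sum_{k\geq1}p_k\tau^{kd}$, $q^*=\sum_{k\geq1}q_k\tau^{kd}$ with complex coefficients, such that $p_1=c^*$ and $q_1=(-1)^dc^*$. Indeed, for $k\geq2$ the pair $(p_k,q_k)$ is determined from the previous ones by a linear system with determinant $\binom{kd}{d}^2-1\neq0$. Both $p-p^*$ and $q-q^*$ have valuation greater than $d$. By (\ref{resonance}) they vanish, and $f=-\tau^{-d}e^{p^*}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:step}]
By Theorem \ref{th:main} (ii), the order of $f$ is at least $3$. In particular, $f=\varphi(\tau)$ and $f'=\varphi'(\tau)$ are algebraically independent over $\C$. They remain so over $L$. Otherwise we would have a relation
\[
\sum_i\ell_i\,P_i(f,f')=0,
\]
with $\ell_i\in L$ linearly independent over $\C$ and non-zero complex polynomials $P_i$. Each $P_i(f,f')$ is a non-zero element of $\C((\tau))$. Dividing by the lowest power of $\tau$ that occurs, we would find a non-trivial complex linear combination of the $\ell_i$ with positive valuation. This is impossible, since $v$ is trivial on $L$.

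There is therefore a derivation $D$ of $M$ that vanishes on $L$ and satisfies $D(f)=0$ and $D(f')=1$. By Lemma \ref{lm:valuation}, it extends continuously to $M_v$. Then
\[
0=D(f)=\varphi'(\tau)\,D(\tau),\qquad1=D(f')=\varphi''(\tau)\,D(\tau).
\]
Since $\varphi'(\tau)=f'\neq0$, the first identity gives $D(\tau)=0$, which contradicts the second. This proves the proposition and completes the proof of Theorem \ref{th:main}.
\end{proof}

\end{document}
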